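\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Cs}{\mathcal{C}}
\newcommand{\Risk}{\mathcal{R}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\qed}{\hfill$\Box$\par\medskip}

\begin{document}

\begin{center}
{\bf \large The Resolution Limit for Effect Sizes in Top-Ranked Subsets\\
of Independent Normal Data}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
When the top $K$ of $n$ candidates are sent to a follow-up study, the outcome
is governed by the distribution of their true effects. We determine how well
this distribution can be learned from $n$ independent normal statistics with
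unit variance and arbitrary means. For short lists, meaning $K\to\infty$ and
$K=n^{o(1)}$, there is an exact cut-off frequency $2\log K/\sqrt{2\log n}$.
Features of the distribution below this frequency can be estimated uniformly
over the means, and features above it cannot. Discarding the unselected
statistics divides the cut-off by exactly $\pi$. With effects clipped at
$\pm5\sqrt{2\log n}$, the minimax Wasserstein risk is of order
$\sqrt{\log n}/\log K$ for every $K$ between an absolute constant and $n$. For
short lists it is asymptotic to $(\pi/4)\sqrt{2\log n}/\log K$. As
$K\to\infty$, the average power of a follow-up study with $t$ times the
original sample size can be estimated uniformly consistently if and only if
$t=o(\log^2K/\log n)$. The upper bounds come from a confidence set that is
valid in finite samples and simultaneously over all list lengths. It therefore
applies to data-driven signal and indistinguishable subsets.
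\end{abstract}

\noindent{\bf Keywords}: Deconvolution; Follow-up study; Minimax risk;
Sample-size determination; Selection bias; Weak signals.

\section{Introduction}\label{sec:intro}

A large screening study usually ends with a ranked list, the top of which is
passed on for further experiments. Jeng (2013) divided such a list into a signal
subset, an indistinguishable subset in which signals and noise are mixed, and a
noise subset. The purpose was to guide follow-up work, and that paper raised the
prospect of choosing sample sizes from the data instead of from an assumed
signal intensity. Later work has concentrated on where to cut the list (Cai and
Sun 2017; Jeng, Zhang and Tzeng 2018; Jeng, Hu, Sun and Li 2022). The position
of the cut, however, does not say what a follow-up study will find. That depends
on the true effects of the retained candidates. Since these candidates cannot be
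classified one at a time, we ask how much can be learned about them
collectively.

To formulate the question, suppose that we observe independent statistics
\begin{equation}\label{model}
X_i\sim N(\theta_i,1),\qquad i=1,\ldots,n,
\end{equation}
where $\theta\in\R^n$ is fixed and arbitrary. Order them as
$X_{(1)}>\cdots>X_{(n)}$, which is the order of their one-sided $p$-values. Let
$\theta_{[j]}$ be the mean of the statistic with rank $j$. Our target is the
distribution of the effects in the top $K$,
\[
Q_K=\frac1K\sum_{j=1}^K\delta_{\theta_{[j]}}.
\]
We write $Qg=\int g\,dQ$, and $\phi$ and $\Phi$ for the standard normal density
and distribution function. The fraction of listed effects above a given size,
and the average power of a follow-up test, are both of the form $Q_Kg$.

The literature on selection bias treats the mean of the selected effects
(Greenshtein, Park and Ritov 2008) or individual selected effects (Efron 2011;
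Reid, Taylor and Tibshirani 2014). The literature on deconvolution treats the
distribution of all $n$ effects, for which the rates are logarithmic in $n$
(Carroll and Hall 1988; Dedecker and Michel 2013). Efron (2007) and Brennan,
Vinayak and Jamieson (2020) use pilot data to plan larger studies. Faridani
(2024) estimates, at a polynomial rate and for an arbitrary effect distribution,
the average power of a population of studies at a larger sample size.
Barto\v{s} and Schimmack (2022) and Vu and Faridani (2026) estimate replication
probabilities at a given significance level or $p$-value. Results for
population proportions or fixed thresholds do not settle our question. Even an
error of $n^{-1/2}$ in a population proportion amounts to $\sqrt n$ candidates,
which may be far more than the whole list. To our knowledge, the minimax rate
for $Q_K$ has not been determined for general $K$.

The answer is expressed through
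\begin{equation}\label{Omega}
\Lambda=\sqrt{2\log n},\qquad \Omega=\frac{2\log K}{\Lambda}.
\end{equation}
For all large $K\le n$, the finest scale at which $Q_K$ can be resolved
uniformly in $\theta$ is of order $1/\Omega$. For \emph{short lists}, that is,
when
\begin{equation}\label{short}
K\to\infty\qquad\text{and}\qquad \log K/\log n\to0,
\end{equation}
$\Omega$ is the exact cut-off frequency, and we find the minimax risks with
their constants. Two consequences matter for design. First, the power of a
same-size replication of a growing list can be estimated uniformly consistently
only if $\log K\gg\sqrt{\log n}$. No power of $\log n$ is a long enough list.
Second, the unselected statistics are informative about the selected effects.
For short lists, ignoring them makes the resolution worse by a factor of exactly
$\pi$.

Several ideas in the proofs are borrowed. Bounding a functional over all mixing
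distributions that fit a confidence band is the $F$-localization approach of
Ignatiadis and Wager (2022). The link between approximation and pairs of least
favorable priors is due to Donoho and Liu (1991), Lepski, Nemirovski and
Spokoiny (1999) and Cai and Low (2011), among others. Polyanskiy, Suresh and Wu
(2017) use complex analysis to solve a problem of this kind. That Laplace
inversion has a resolution logarithmic in the signal-to-noise ratio goes back at
least to McWhirter and Pike (1978). What is new here is the solution of the two
extremal problems created by selection, with matching statistical upper and
lower bounds.

Section~\ref{sec:limit} states the resolution limit and relates it to the three
subsets. Section~\ref{sec:method} constructs a procedure that attains it.
Section~\ref{sec:follow} treats follow-up studies, and Section~\ref{sec:disc}
discusses what remains open. All proofs are in the Appendix.

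\section{Existence of a Resolution Limit}\label{sec:limit}

We compare two classes of estimators, both of which know $n$ and $K$. A
\emph{full-data} estimator may use all $n$ statistics. A \emph{list-only}
estimator may use only the $K$ largest statistics and their labels. Put
\[
\lambda=1\ \text{ for full-data estimators},\qquad
\lambda=1/\pi\ \text{ for list-only estimators}.
\]
Every minimax statement below holds for each class, with the infimum taken over
that class.

Let $V(q)=\int|q'|$. Let $\B_\sigma$ be the set of real, continuously
differentiable functions $q$ such that $V(q)<\infty$ and the Fourier transform
of $q'$ vanishes outside $[-\sigma,\sigma]$. These functions contain no
frequency above $\sigma$. The error of best approximation by them is
\[
A_\sigma(g)=\inf_{q\in\B_\sigma}\|g-q\|_\infty .
\]

\begin{thm}\label{thm:limit}
Assume model (\ref{model}) and condition (\ref{short}). Let $g$ be a fixed
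continuous function with finite limits at $\pm\infty$. Then
\[
\inf_{\hat T}\sup_{\theta\in\R^n}
E\Big|\hat T-\frac1K\sum_{j=1}^Kg(\Omega\theta_{[j]})\Big|
\ \longrightarrow\ A_\lambda(g).
\]
\end{thm}

Thus frequencies of $Q_K$ below $\lambda\Omega$ are asymptotically known. In the
worst case, the data add nothing to what these frequencies imply.

To measure the error in the whole distribution, let $\hat F$ and $F_K$ be the
distribution functions of an estimate $\hat Q$ and of $Q_K$, and define
\[
W(\hat Q,Q_K)=\int_{-5\Lambda}^{5\Lambda}|\hat F(s)-F_K(s)|\,ds,\qquad
\Risk=\inf_{\hat Q}\sup_{\theta\in\R^n}E\,W(\hat Q,Q_K).
\]
This is the Wasserstein-1 distance after effects are clipped at $\pm5\Lambda$.
We also consider the sparse class $\Theta_+$ of nonnegative vectors with at most
$n/\log n$ nonzero entries.

\begin{thm}\label{thm:W}
Assume model (\ref{model}).

(a) There are absolute constants $c,C,K_0>0$ such that, whenever $K_0\le K\le n$,
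\[
c\,\frac{\sqrt{\log n}}{\log K}\le\Risk\le C\,\frac{\sqrt{\log n}}{\log K}.
\]

(b) Under (\ref{short}),
\[
\Risk=(1+o(1))\,\frac{\pi}{4\lambda}\,\frac{\sqrt{2\log n}}{\log K}.
\]
The same formula holds when the supremum is restricted to $\Theta_+$.
\end{thm}

At $K=n$, part (a) gives the familiar deconvolution rate $1/\sqrt{\log n}$. That
rate persists for $K=n^\gamma$ with any fixed $\gamma>0$, although the list is
then a vanishing part of the data. The risk tends to zero if and only if
$\log K/\sqrt{\log n}\to\infty$. In part (b) the constant is $\pi/4$ with full
data and $\pi^2/4$ with the list only. A list-only analysis needs a list of
length $K^\pi$ to reach the accuracy that a full-data analysis has at length
$K$.

\subsection{Connection to the Three Subsets}

The hardest configurations belong to the sparse regime studied by Jeng (2013).
There, $n^{1-\beta}$ signals have intensity $\sqrt{2r\log n}$, and the signal
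subset appears at the boundary $r=(1-\sqrt{1-\beta})^2$. In our full-data lower
bound for short lists, almost all means are zero, and most of the list consists
of signals near $m_0\Lambda$, for some $m_0\in(1/2,1)$. It takes
$n^{(1-m_0)^2+o(1)}$ signals of that size to fill the list. These values trace
the part of the boundary with $3/4<\beta<1$. The construction works at all
frequencies above $\Omega/|\sin 2\pi m_0|$. It reaches the cut-off at $m_0=3/4$,
which is the point $(\beta,r)=(15/16,\,9/16)$.

\subsection{Where the Cut-off Comes From}

The following account is informal. Let $x=X_{(K)}$. The characteristic function
of $Q_K$ at frequency $\omega$ is determined by continuing the expected tail
counts analytically from the real line to $x+i\omega$. To the right of $x$ there
are $K$ observations, so these counts are known to within about $\sqrt K$. At
distance $u$ to the left of $x$, the count is at most of order
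$Ke^{\Lambda u}$, and it is known to within the square root of that. The cut-off
is the largest $\omega$ for which this information forces an error of $o(K)$ at
$x+i\omega$. With full data the information is given on a line, and with the
list only it is given on a half-line. Lemma~\ref{lem:pot} treats both
continuation problems.

\section{Identification of the Effect Distribution}\label{sec:method}

Let $H$ be a nonnegative measure on $\R$ with total mass $n$, regarded as a
candidate for $H_\theta=\sum_i\delta_{\theta_i}$. Under $H$, the expected number
of statistics above $y$ is
\[
N_H(y)=\int\Phi(s-y)\,H(ds).
\]
Fix $\alpha\in(0,1)$ and put $r_j=\sqrt{\log(8j^2/\alpha)}$. We keep the
candidates that explain the observed ranks:
\begin{equation}\label{conf}
\Cs_m=\Big\{H:\ \Big|\sqrt{N_H(X_{(j)})}-\sqrt j\Big|<r_j
\ \text{ for } j=1,\ldots,m\Big\}.
\end{equation}
These constraints are linear in $H$. The set $\Cs_n$ uses the full data, and
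$\Cs_K$ uses the list only. Each candidate predicts that the effects in the top
$k$ have the distribution
\[
Q_{H,k}(ds)=k^{-1}\Phi(s-x_{H,k})\,H(ds),\qquad\text{where }N_H(x_{H,k})=k,
\]
with $x_{H,n}=-\infty$. The first result gives coverage with no condition on
$n$, $k$ or $\theta$.

\begin{thm}\label{thm:cover}
Assume model (\ref{model}). There is an event $E_\alpha$ of probability at least
$1-\alpha$ on which $H_\theta\in\Cs_n$ and
\[
|Q_kg-Q_{H_\theta,k}\,g|\le 5r_kk^{-1/2}V(g)
\]
for all $k\le n$ and all absolutely continuous $g$ with $V(g)<\infty$.
\end{thm}

Hence the range of $Q_{H,k}\,g$ over $H\in\Cs_n$, widened by
$5r_kk^{-1/2}V(g)$, gives a confidence interval for $Q_kg$. These intervals hold
simultaneously in $k$ and $g$. The next result shows that every candidate is
accurate below the cut-off.

\begin{thm}\label{thm:acc}
Assume model (\ref{model}), and let $b_0>0$ be a sufficiently small absolute
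constant. Consider any of the cases
\[
\text{(i) } m=K,\ b=b_0;\qquad \text{(ii) } m=n,\ 0<b<1;\qquad
\text{(iii) } m=K,\ 0<b<1/\pi.
\]
There are $\delta>0$ and $K_0$, depending only on $b$, with the following
property. Suppose that $\max(K_0,1/\alpha)\le K\le n$, and in cases (ii) and
(iii) that $K\le n^\delta$. Then, on $E_\alpha$,
\begin{equation}\label{acc}
k\,|Q_{H,k}\,q-Q_kq|\le K^{1-\delta}V(q)
\end{equation}
for all $H\in\Cs_m$, all $k\le K$ and all $q\in\B_{b\Omega}$.
\end{thm}

The set (\ref{conf}) involves no bandwidth, signal proportion or signal
intensity. For point estimation we use any measurable choice $\hat H\in\Cs_m$.
For definiteness, enumerate $\mathbb{Q}^n$ and take the first $H_{\theta'}$ that
lies in $\Cs_m$. One exists on $E_\alpha$, because the constraints are strict.
If none exists, take $\hat H=n\delta_0$.

Since $E_\alpha$ does not depend on $k$ or $K$, both may be chosen from the
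data. For example, let $\hat d_*\le\hat d_{**}$ be the two cuts of Jeng (2013),
or any other pair of integer cuts. The effects in the estimated
indistinguishable subset have distribution
\[
\frac{\hat d_{**}Q_{\hat d_{**}}-\hat d_*Q_{\hat d_*}}{\hat d_{**}-\hat d_*}.
\]
Suppose that $\hat d_*\le\hat d_{**}/2$ and that $K=\hat d_{**}$ meets the
conditions of Theorem~\ref{thm:acc}. Then on $E_\alpha$, the corresponding
combination of the $Q_{\hat H,k}$ estimates the average of each
$q\in\B_{b\Omega}$ over this subset to within $4K^{-\delta}V(q)$.

\section{Application to Follow-up Studies}\label{sec:follow}

Suppose that the top $K$ candidates are measured again, independently, with $t$
times the original sample size. The new statistics are
$N(\sqrt t\,\theta_{[j]},1)$, and a candidate is confirmed if its new statistic
exceeds $z$. The average power of this study is
\[
P_K(t,z)=\frac1K\sum_{j=1}^K\Phi(\sqrt t\,\theta_{[j]}-z).
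\]
Given the first study, the confirmed fraction has mean $P_K(t,z)$ and standard
deviation at most $1/(2\sqrt K)$. Define
\[
\Risk_t=\inf_{\hat P}\sup_{\theta\in\R^n}E|\hat P-P_K(t,z)|,\qquad
\kappa=\frac{\Omega^2}{2t}=\frac{\log^2K}{t\log n}.
\]
Adding a constant to all the means shows that $\Risk_t$ does not depend on $z$.
For planning, we use the lower confidence bound
\[
\underline P_K(t,z)=\inf_{H\in\Cs_n}\int\Phi(\sqrt t\,s-z)\,Q_{H,K}(ds)
-\frac{5r_K}{\sqrt K}.
\]

\begin{thm}\label{thm:power}
Assume model (\ref{model}). There are absolute constants $c,C,K_0>0$ for which
the following hold.

(a) For $K_0\le K\le n$ and all $t>0$,
\[
ce^{-C\kappa}\le\Risk_t\le C(e^{-c\kappa}+K^{-c}).
\]
In particular, if $K\to\infty$, then $\Risk_t\to0$ if and only if
$t=o(\log^2K/\log n)$.

(b) If (\ref{short}) holds, $t$ is bounded away from zero and
$\kappa\to\infty$, then
\[
\Risk_t=\exp\Big\{-(1+o(1))\,\lambda^2\,\frac{\log^2K}{t\log n}\Big\}.
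\]

(c) Fix $t\in(1,4)$. If $K\to\infty$ and $\log K=O(\sqrt{\log n})$, then the
minimax risk for $P_K(t,\Lambda)$ stays bounded away from zero even over
$\Theta_+$.

(d) On $E_\alpha$, we have $\underline P_K(t,z)\le P_K(t,z)$ for all $K$, $t$
and $z$. If $K\ge\max(K_0,1/\alpha)$, the difference is at most
$C(e^{-c\kappa}+K^{-c})$.
\end{thm}

Part (d) gives a sample-size rule that needs no assumed intensity. Choose any
design $(K,t,z)$ with $\underline P_K(t,z)\ge p$. With probability at least
$1-\alpha$, its average power is at least $p$. For growing lists, the bound loses
only $o(1)$ when $t=o(\log^2K/\log n)$. By part (a), this is the entire range in
which any method estimates the power uniformly consistently. Part (c) shows that
the obstruction is present in a standard setting, with sparse nonnegative
signals and a follow-up test at the threshold $\sqrt{2\log n}$.

\section{Further Discussion}\label{sec:disc}

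The rates above hold for all large $K$, but we have obtained the constants only
for short lists. When $K=n^\gamma$ with $\gamma$ fixed, the quadratic term in
Lemma~\ref{lem:pot} is no longer negligible, and we do not know the exact
cut-off.

The lower bounds describe the worst case. A correct parametric model for the
effects can give much better accuracy. Theorem~\ref{thm:limit} identifies the
scale beyond which a uniform guarantee must rest on assumptions of that kind.
Convergence in our limits may be slow, and we have not studied the lengths of
the confidence intervals by simulation. Their coverage does not rely on
asymptotics.

Finally, we have assumed independence, a known common variance and one-sided
ranking. In the upper bounds, independence enters only through
Theorem~\ref{thm:cover}. Concentration bounds for dependent counts would
therefore be the natural starting point for an extension.

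\section*{Appendix: Proofs}

We write $s_-=\max(-s,0)$ and $\hat\mu(\omega)=\int e^{i\omega s}\mu(ds)$.
Constants $C$ may depend on quantities that are held fixed, but not on $n$, $K$
or $\theta$. Given $0<b<b'\le1$, fix a smooth even function $\chi$ with values
in $[0,1]$, equal to $1$ on $[-b,b]$ and to $0$ outside $[-b',b']$. The smooth
step
\begin{equation}\label{step}
S(s)=\frac12+\frac1\pi\int_0^\infty\chi(\omega)\frac{\sin\omega s}{\omega}\,d\omega
\end{equation}
has $\widehat{S'}=\chi$, belongs to $\B_{b'}$, and satisfies
$|S(s)-1\{s>0\}|\le C(1+|s|)^{-2}$. We use three known facts.

\begin{itemize}
\item[(F1)] An integrable function has Fourier transform supported in
$[-\sigma,\sigma]$ if and only if it is the restriction of an entire function of
exponential type at most $\sigma$. Such a function satisfies Bernstein's
inequality $\|f'\|_1\le\sigma\|f\|_1$ (Boas 1954).
\item[(F2)] There is a real entire function $S_*$ of exponential type $1$ with
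$\int|S_*(s)-1\{s>0\}|\,ds=\pi/2$ (Vaaler 1985, after rescaling the best
$L^1$ approximation to the sign function). Applying (F1) to $S_*-S$ shows that
$S_*\in\B_1$.
\item[(F3)] On a bounded interval, increasing rearrangement does not increase
the $L^1$ distance to a nondecreasing function (Chernozhukov,
Fern\'andez-Val and Galichon 2009).
\end{itemize}

Three lemmas come first. Lemma~\ref{lem:pot} gives the upper bounds, and
Lemmas~\ref{lem:strip} and \ref{lem:prior} give the lower bounds.

\begin{lemma}\label{lem:pot}
Let $u$ be subharmonic on $\mathbb{C}$, or identically $-\infty$, and suppose
that
\begin{align}
u(w)&\le2(\Re w)_-+\gamma|w|^2+\eta, && w\in\mathbb{C},\label{u1}\\
u(w)&\le w_--\tfrac12+3\eta(1+|w|), && w\in\Gamma.\label{u2}
\end{align}
In each of the following cases there is $\eta\in(0,1/100]$, depending only on
$b$, for which these conditions imply $u(iv)\le-\eta$ for $0\le v\le b$:

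(i) $\Gamma=[0,\infty)$, $\gamma\le1$, and $b$ is a sufficiently small absolute
constant;

(ii) $\Gamma=\R$, $\gamma\le\eta$, and $b<1$;

(iii) $\Gamma=[0,\infty)$, $\gamma\le\eta$, and $b<1/\pi$.
\end{lemma}

\noindent{\bf Proof.} For (i), take $\eta=1/100$ and consider the unit disc slit
along $[0,1]$. We have $u\le-0.44$ on the slit and $u\le4$ on the circle. The
harmonic measure of the circle at $w$ tends to zero as $w\to0$, so the maximum
principle gives (i).

For the other cases put $w=\lambda\sinh\zeta$ with $\zeta=s+i\varphi$. In (ii)
let $\lambda=1$ and $U=\{0<\varphi<\pi/2\}$. In (iii) let $\lambda=1/\pi$ and
$U=\{|\varphi|<\pi/2\}\setminus[0,\infty)$. Note that $\Re w=0$ when
$|\varphi|=\pi/2$. We construct a function $P\ge-1/2$, harmonic in $U$ and
continuous up to the boundary, such that
\begin{equation}\label{P}
P=0\text{ on }|\varphi|=\tfrac\pi2,\qquad
P=w_--\tfrac12\text{ on }\partial U\cap\R,\qquad
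P(i\varphi)<0\text{ for }0\le\varphi<\tfrac\pi2 .
\end{equation}

In (ii), let $P$ be the Poisson integral of these boundary values. It converges,
because they grow like $e^{|s|}$ and the kernel decays like $e^{-2|s|}$. By
symmetry of the kernel, for $0<\varphi<\pi/2$,
\[
P(i\varphi)=\frac{\sin2\varphi}{2\pi}\int_0^\infty
\frac{\sinh s-1}{\cosh^2s}\cdot\frac{\cosh^2s}{\cosh^2s-\cos^2\varphi}\,ds .
\]
The first factor has integral zero and changes sign once, from negative to
positive. The second is strictly decreasing. Hence $P(i\varphi)<0$. Also
$P(0)=-1/2$.

In (iii), $\xi=\sqrt{e^{-2\zeta}-1}$ maps $U$ onto the right half-plane. The two
sides of the slit go to the segment $(-i,i)$, and the lines $|\varphi|=\pi/2$ go
to the imaginary axis outside $[-i,i]$. Let $\Psi\in[0,\pi]$ be the angle
subtended by this segment at $\xi$, and put
\[
P=\frac{\Re\xi}{\pi}-\frac{\Psi}{2\pi}.
\]
This is harmonic and has the required boundary values. At $\zeta=i\varphi$,
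write $\sin\varphi=\cos^2\psi$ with $0<\psi\le\pi/2$. Then
$|\xi|^2-1=\cos2\psi$ and $2\Re\xi=\sin2\psi$. These are the inner product and
the absolute cross product of the vectors from $\xi$ to $\pm i$. So
$\Psi=2\psi$ and $P(i\varphi)=(\sin2\psi-2\psi)/(2\pi)<0$.

Now apply the maximum principle on $U\cap\{|s|<R\}$, where $R\ge1$ and
$|w|\le e^R$. By (\ref{u1})--(\ref{P}), the function $u-P-6\eta e^{2R}$ is at
most zero on the horizontal boundary. On the vertical sides it is at most
$2(\Re w)_--P$. In (ii) this is at most $2e^R$, and the vertical sides have
harmonic measure $O(e^{-2R})$ at $i\varphi$, because the strip has width
$\pi/2$. In (iii) it is at most $1$: this is clear at $s=R$, while at $s=-R$ we
have $2(\Re w)_-\le\pi^{-1}\Re e^{-\zeta}$ and $|\xi-e^{-\zeta}|\le1$. The
harmonic measure in this case is $O(e^{-R})$. In both cases,
\[
u(i\lambda\sin\varphi)\le P(i\varphi)+6\eta e^{2R}+Ce^{-R}.
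\]
On $\{0\le\lambda\sin\varphi\le b\}$, the continuous function $P(i\varphi)$ has a
negative maximum. Choose $R$ large and then $\eta$ small. \qed

\begin{lemma}\label{lem:strip}
Let $\nu_0,\nu_1$ be probability measures with $\hat\nu_0=\hat\nu_1$ on
$[-\omega,\omega]$, where $\omega>2$. If $G$ is analytic on
$|\Im\zeta|\le d$, where $d\ge1$, and $|G|\le G_0$ there, then
$|\nu_0G-\nu_1G|\le2G_0e^{-(\omega-2)d}$.
\end{lemma}

\noindent{\bf Proof.} The even kernel
$\psi(v)=\sin((\omega-1)v)\sin v/(\pi v^2)$ is integrable, and its Fourier
transform is supported in $[-\omega,\omega]$. Therefore
$\nu_0(G*\psi)=\nu_1(G*\psi)$. For real $s$, move the contour in
$\int G(s+v)\psi(v)\,dv$ to $\Im v=-d$. Write $\sin((\omega-1)v)$ as a
difference of exponentials, and move the term containing $e^{i(\omega-1)v}$ to
$\Im v=d$. The pole at zero contributes $G(s)$. Hence
\[
|G*\psi(s)-G(s)|\le\frac{G_0e^{-(\omega-1)d}}{\pi}\int\frac{\cosh d}{v^2+d^2}\,dv
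\le G_0e^{-(\omega-2)d},
\]
which proves the lemma. \qed

\begin{lemma}\label{lem:prior}
Let $\nu_0,\nu_1$ be fixed probability measures with $\hat\nu_0=\hat\nu_1$ on
$[-B,B]$, and let $K\to\infty$. Consider any of the following cases.

(a) The full data are observed, $K\le\sqrt n$,
$a/\sqrt{2\log(n/K)}\to m_0\in(1/2,1)$, and
\[
B\,|\sin2\pi m_0|\,\liminf\sqrt{\log(n/K)/\log n}>1.
\]

(b) Only the list is observed, (\ref{short}) holds, $a=(1-1/\sqrt2)\Lambda$, and
$B>1/\pi$.

(c) The full data are observed, $K>\sqrt n$, $a=4\Lambda$, and $B\ge2$.

\noindent Then there are priors $\Pi_0,\Pi_1$ on $\theta$ under which the total
variation distance between the laws of the observed data tends to zero, and
\begin{equation}\label{conv}
\frac1K\sum_{j\le K}g\big(\Omega(\theta_{[j]}-a)\big)\to\nu_\ell\,g
\qquad\text{in probability under }\Pi_\ell
\end{equation}
for every bounded continuous $g$. In (a) and (b), $\Pi_\ell(\Theta_+)\to1$.
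\end{lemma}

\noindent{\bf Proof.} \emph{Construction in (a) and (b).} Put $\eta=1/\log K$,
and define $x$ by $n\Phi(-x)=\eta K$. Then $x\sim\sqrt{2\log(n/K)}$. On the
strip $|\Im\zeta|<\pi/2$ define
\[
m(\zeta)=\frac12+\frac1\pi\arctan e^\zeta\quad\text{in (a)},\qquad
m(\zeta)=1-\frac1{\cosh\zeta}\quad\text{in (b)}.
\]
Both functions are analytic, bounded on smaller strips, and nonnegative on the
real line. Both have $\Re m<1$, and the first has $\Re m>1/2$. In (a), choose a
real $\zeta_0$ with $m(\zeta_0)=m_0$, so that
$m'(\zeta_0)=|\sin2\pi m_0|/(2\pi)$. In (b), take $\sinh\zeta_0=1$, so that
$m(\zeta_0)=1-1/\sqrt2$ and $m'(\zeta_0)=1/2$. In both cases
$a/x\to m(\zeta_0)$ and $\liminf2\pi Bm'(\zeta_0)x/\Lambda>1$. Set
\[
\vartheta(\zeta)=a+(1-\eps_0)x\{m(\zeta_0+\zeta)-m(\zeta_0)\},\qquad
\tau=\Omega\vartheta'(0).
\]
Choose $\eps_0>0$ small and $d\in[1,\pi/2)$ close to $\pi/2$. There is then a
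constant $\eps>0$ such that, for large $K$,
\begin{equation}\label{gap}
B\tau d\ge(\tfrac12+\eps)\log K
\end{equation}
and $\vartheta\ge\eps x$ on the real line. Moreover, on $|\Im\zeta|\le d$,
\begin{equation}\label{range}
|\vartheta|\le Cx,\qquad \Re(x-\vartheta)\ge\eps x,\qquad
\text{and in (a)}\quad\Re(x-\vartheta)\le(\tfrac12-\eps)x .
\end{equation}
Let $\tilde\nu_\ell$ be the image of $\nu_\ell$ under
$s\mapsto\vartheta(s/\tau)$, and put
\[
H_\ell(ds)=\frac{K\tilde\nu_\ell(ds)+\eta K\delta_{(1-\eps)x}(ds)}{\Phi(s-x)}
+n_\ell\,\delta_0(ds),
\]
where $n_\ell$ makes the total mass $n$. Since
$\Phi(-(1-\eps)x)\ge e^{\eps x^2/2}\Phi(-x)$, we have
\begin{equation}\label{mass}
0\le n-n_\ell\le2n\eta^{-1}e^{-\eps x^2/2}\le n^{1-\eps/3}.
\end{equation}
Under $\Pi_\ell$ the $\theta_i$ are independent with law $H_\ell/n$. By
(\ref{mass}) and Markov's inequality, $\Pi_\ell(\Theta_+)\to1$.

\emph{Proof of (\ref{conv}).} The number of statistics above $x$ is binomial,
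with mean between $(1+\eta)K$ and $(1+2\eta)K$. It is therefore $K(1+o_p(1))$,
and it exceeds $K$ with probability tending to one. So we may replace the top
$K$ by $\{i:X_i>x\}$. The sum $\sum_ig(\Omega(\theta_i-a))1\{X_i>x\}$ has
variance $O(K)$ and mean
\[
K\int g\big(\Omega\{\vartheta(s/\tau)-a\}\big)\,\nu_\ell(ds)+O(\eta K).
\]
Since $\tau\to\infty$, we have $\Omega\{\vartheta(s/\tau)-a\}\to s$. Bounded
convergence gives (\ref{conv}).

\emph{Total variation.} Let $M(\rho)=\int_0^\infty e^{-\rho y-y^2/2}dy$.
Integration by parts gives $|\rho M(\rho)-1|\le(\Re\rho)^{-2}$ for $\Re\rho>0$,
and $\rho M(\rho)\le1$ for $\rho>0$. Also
\begin{equation}\label{mills}
\frac{\phi(x+y-s)}{\Phi(s-x)}=\frac{e^{-\rho y-y^2/2}}{M(\rho)},\qquad\rho=x-s .
\end{equation}
Put $f_\ell=\phi*H_\ell$ and write $f_0-f_1=D+(n_0-n_1)\phi$. Then $D(x+y)$ is
$K$ times the integral of (\ref{mills}) against $\tilde\nu_0-\tilde\nu_1$. The
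laws of $s/\tau$ under $\nu_0$ and $\nu_1$ have equal characteristic functions
on $[-B\tau,B\tau]$. Apply Lemma~\ref{lem:strip} to them, with $G$ equal to
(\ref{mills}) at $\rho=x-\vartheta(\zeta)$. By (\ref{gap}) and (\ref{range}),
\[
|D(x+y)|\le CK^{1/2-\eps}xe^{-y^2/2}\times
\begin{cases}e^{-\eps xy},&y\ge0,\\
e^{(1/2-\eps)x|y|},&y<0\text{, in case (a).}\end{cases}
\]
Let $f_*=\min(f_0,f_1)$. The atoms at $(1-\eps)x$ and at zero give
\[
f_*(x+y)\ge C^{-1}\eta Kx\,e^{-y^2/2}\max(e^{-\eps xy},e^{-xy}).
\]
It follows that $\int D^2/f_*\le CK^{-2\eps}/\eta\to0$, where the integral is
over $\R$ in (a) and over $(x,\infty)$ in (b).

In (a), $n_1-n_0=\int D$, so $(n_0-n_1)^2\le n\int D^2/f_*$ by the
Cauchy--Schwarz inequality. Also $\int\phi^2/f_*\le2/n$. Thus
\[
\int(\sqrt{f_0}-\sqrt{f_1})^2\le\int(f_0-f_1)^2/f_*\le6\int D^2/f_*\to0 .
\]
The left side is $n$ times the squared Hellinger distance for one observation.
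Hence the total variation distance between the product laws tends to zero.

In (b), consider the censored observations $\max(X_i,x)$. By (\ref{mass}), $n$
times their squared Hellinger distance is at most
\[
2\int_x^\infty D^2/f_*+4n^{1-2\eps/3}\Phi(-x)+CK^2/n,
\]
where the last term comes from the atom at $x$. This tends to zero because
$K=n^{o(1)}$. The censored observations determine the list whenever at least $K$
statistics exceed $x$, which has probability tending to one.

\emph{Case (c).} Let $\theta_i=a+s_i/\Omega$ for $i\le K$, with the $s_i$
independent and distributed as $\nu_\ell$, and let the other means be zero. Here
$\Omega^2>\log K$. For a Borel set $A$, the function
$G(\zeta)=\int_A\phi(y-a-\zeta)\,dy$ is bounded by $e^{d^2/2}$ on
$|\Im\zeta|\le d$. Lemma~\ref{lem:strip}, with $\omega=2\Omega$ and
$d=2\Omega-2$, bounds the total variation distance in each of the first $K$
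coordinates by $2e^{-d^2/2}=o(1/K)$. With probability tending to one, all
$|X_i-\theta_i|\le1.2\Lambda$. Since $\Omega\Lambda\to\infty$, all but $o_p(K)$
of the first $K$ means exceed $3\Lambda$. Those coordinates outrank every zero
mean and so belong to the list. The law of large numbers gives (\ref{conv}).
\qed

Lemma~\ref{lem:prior} implies that, for bounded continuous $g$,
\begin{equation}\label{two}
\liminf\ \inf_{\hat T}\sup_\theta
E\big|\hat T-Q_K\,g(\Omega(\cdot-a))\big|\ \ge\ \tfrac12|\nu_0g-\nu_1g| .
\end{equation}
Indeed, if $\hat T$ has maximum risk $r$, then
$\sum_\ell E_{\Pi_\ell}\min(|\hat T-\nu_\ell g|,2\|g\|_\infty)\le2r+o(1)$. By the
total variation bound, this sum is at least $|\nu_0g-\nu_1g|-o(1)$. In cases (a)
and (b), the supremum in (\ref{two}) may be restricted to $\Theta_+$. When it is
over $\R^n$, the minimax risk does not depend on $a$, since a common shift of
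the statistics preserves their ranks.

Under (\ref{short}), every $B>\lambda$ is allowed in (\ref{two}), by case (a)
with $m_0=3/4$ or by case (b). The value $B=2$ is allowed along any sequence
with $K\to\infty$ and $K\le n$. To see this, split the sequence into the terms
with $K\le\sqrt n$, where (a) applies with $m_0=3/4$, and the rest, where (c)
applies. Lower bounds for full data also hold for list-only estimators.

\bigskip
\noindent{\bf Proof of Theorem \ref{thm:cover}}

For a sum of independent Bernoulli variables with mean $\mu$, the Chernoff bound
for either tail at $j$ is
\[
\exp\{-j\log(j/\mu)+j-\mu\}\le\exp\{-(\sqrt j-\sqrt\mu)^2\}.
\]
The function $N_{H_\theta}$ decreases continuously from $n$ to $0$. Apply the
bound to the number of statistics above each of the points $y$ where
$\sqrt{N_{H_\theta}(y)}=\sqrt j\pm r_j$. If such a point does not exist, that
side of the constraint holds automatically. Hence $H_\theta$ violates the $j$th
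constraint with probability at most $2e^{-r_j^2}$.

Next, label the means in increasing order, and let
$\xi_i=1\{X_i>x_{H_\theta,k}\}$, so that $\sum_iE\xi_i=k$. Put
$Z_k=\max_l|\sum_{i\le l}(\xi_i-E\xi_i)|$. By the maximal form of Bernstein's
tail bound, $Z_k\le r_k\sqrt{2k}+2r_k^2/3$ except with probability
$2e^{-r_k^2}$. The top $k$ and the set $\{i:\xi_i=1\}$ are nested, and their
sizes differ by at most $Z_k$. So the distribution functions of $Q_k$ and
$Q_{H_\theta,k}$ differ by at most $\min(1,2Z_k/k)\le5r_k/\sqrt k$. Integration
by parts gives the bound for $g$. The total failure probability is at most
$\sum_j4e^{-r_j^2}\le\pi^2\alpha/12<\alpha$. \qed

\noindent{\bf Proof of Theorem \ref{thm:acc}}

Choose $b'\in(b,1)$ for which the corresponding case of Lemma~\ref{lem:pot}
applies, and take $\eta$ from that lemma with $b'$ in place of $b$. Put
$\delta=\eta/2$ and $\gamma=\log K/\log n$. We work on $E_\alpha$, with $K$
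large. Let
\[
x=X_{(k)},\qquad\Delta=H-H_\theta,\qquad D=N_H-N_{H_\theta},\qquad
N=N_H+N_{H_\theta}.
\]

\emph{Step 1: tail counts.} Let $y\ge X_{(K)}$, or let $y$ be arbitrary if
$m=n$. Put $j=\#\{i:X_i>y\}$ and $J=\max(j,K)$. For $G=H$ or $H_\theta$,
monotonicity and the constraints at the adjacent ranks give
$|\sqrt{N_G(y)}-\sqrt j|\le1+r_{j+1}$. At the two ends we also use
$0\le N_G\le n$. Since $\alpha\ge1/K$, it follows that
$|N_G(y)-j|\le C\sqrt{J\log J}$. Consequently, for these $y$,
\begin{equation}\label{D}
|D(y)|\le\max\{N(y),K\}^{1/2+\eta}.
\end{equation}
We also obtain $N(x)+2\le3K$ and $|N_G(x)-k|\le C\sqrt{K\log K}$.

For $v\ge0$ and a standard normal $Z$, splitting at $Z=\Lambda$ gives
\[
\Phi(s+v)=E\big[e^{vZ-v^2/2};Z>-s\big]\le e^{\Lambda v}\Phi(s)+P(Z>\Lambda-v)
\le e^{\Lambda v}\{\Phi(s)+1/n\}.
\]
Integrating against $H+H_\theta$, we find that for all $a\ge x$ and all real $y$,
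\begin{equation}\label{grow}
N(y)\le3Ke^{\Lambda(y-a)_-}.
\end{equation}

\emph{Step 2: analytic continuation.} Put $L=K^\eta\Lambda$. For
$x\le a\le a'\le a+2L$, let $\mu(ds)=\{\Phi(s-a)-\Phi(s-a')\}\Delta(ds)$. We
claim that
\begin{equation}\label{cf}
|\hat\mu(\omega)|\le K^{1-\eta}\qquad\text{for }0\le\omega\le b'\Omega .
\end{equation}
Fix $\omega$, put $l=a'-a$, and define the entire functions
\[
f(\zeta)=\int\phi(\zeta-s)\Delta(ds),\qquad
T(\zeta)=\int_0^le^{i\omega v}f(\zeta+v)\,dv .
\]
The identity
$e^{i\omega s}\phi(y-s)=e^{i\omega y-\omega^2/2}\phi(y+i\omega-s)$ gives
$|\hat\mu(\omega)|\le|T(a+i\omega)|$. Since $|\phi(y+iv)|=e^{v^2/2}\phi(y)$,
\[
|T(y+iv)|\le e^{v^2/2}N(y).
\]
On the real line $f=-D'$, so integration by parts gives
\[
|T(y)|\le(2+\omega l)\sup_{y'\ge y}|D(y')|,\qquad\text{where }
\omega l\le4K^\eta\log K .
\]
Now set $u(w)=\log(|T(a+\Omega w)|/K)/\log K$. We have $\Lambda\Omega=2\log K$
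and $\Omega^2/2=\gamma\log K$. The last two displays, together with (\ref{D})
and (\ref{grow}), therefore give (\ref{u1}) and (\ref{u2}). Here $\Gamma=\R$ if
$m=n$, and $\Gamma=[0,\infty)$ if $m=K$. Lemma~\ref{lem:pot} at
$v=\omega/\Omega$ proves (\ref{cf}).

\emph{Step 3: smooth steps.} Let $S$ be as in (\ref{step}). We show that,
uniformly in $z\in\R$,
\begin{equation}\label{stepbd}
\Big|\int S(\Omega(s-z))\Phi(s-x)\Delta(ds)\Big|\le CK^{1-\eta}\log K .
\end{equation}
This is the integral of $S(\Omega(s-z))$ against the signed measure
$\phi(y-s)\Delta(ds)\,dy$ on $\{y>x\}$. The absolute value of that measure has
mass at most $3K$. Because $L/2\ge\Lambda$, it gives the function
$(1+|y-s|)1\{|y-s|>L/2\}$ an integral of at most $C$.

First consider $|y-z|>L$. If $|y-s|\le L/2$, then $S(\Omega(s-z))$ differs from
$1\{y>z\}$ by at most $C(\Omega L)^{-2}\le CK^{-\eta}$. So this region
contributes at most $|D(\max(x,z+L))|+CK^{1-\eta}\le CK^{1-\eta}$.

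The region $|y-z|\le L$ contributes $\int S(\Omega(s-z))\mu(ds)$, for a measure
$\mu$ as in Step 2 with $\int|s-z|\,|\mu|(ds)\le CKL$. By (\ref{cf}), for
$0\le\omega\le b'\Omega$,
\[
\Big|\int\sin(\omega(s-z))\,\mu(ds)\Big|\le\min(K^{1-\eta},\,CKL\omega).
\]
Substituting in (\ref{step}) bounds this contribution by
$CK^{1-\eta}\log(K^\eta L\Omega)\le CK^{1-\eta}\log K$. This proves
(\ref{stepbd}).

\emph{Step 4: conclusion.} Let $q\in\B_{b\Omega}$. We may subtract a constant so
that $q(-\infty)=0$ and $\|q\|_\infty\le V(q)$. Since $\chi=1$ on $[-b,b]$,
\[
q(s)=\int q'(z)S(\Omega(s-z))\,dz .
\]
For $G=H$ or $H_\theta$, one of the measures $kQ_{G,k}$ and $\Phi(s-x)G(ds)$
dominates the other. Their difference thus has total variation
$|N_G(x)-k|\le C\sqrt{K\log K}$. By (\ref{stepbd}),
\[
k\,|Q_{H,k}\,q-Q_{H_\theta,k}\,q|\le CK^{1-\eta}(\log K)V(q).
\]
By Theorem~\ref{thm:cover}, replacing $Q_{H_\theta,k}$ by $Q_k$ adds at most
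$5r_K\sqrt K\,V(q)$. This gives (\ref{acc}) for large $K$. \qed

In the risk bounds that follow, $\alpha=1/K$. We choose $\hat H$ from $\Cs_n$
for full-data estimators and from $\Cs_K$ for list-only estimators.

\bigskip
\noindent{\bf Proof of Theorem \ref{thm:limit}}

Fix $b<\lambda$ and $q\in\B_b$, and take
$\hat T=Q_{\hat H,K}\,q(\Omega\,\cdot)$. By Theorem~\ref{thm:acc}, its maximum
risk is at most $\|g-q\|_\infty+o(1)$. So the limit superior of the minimax risk
is at most $A_b(g)$.

Fix $B>\lambda$ with $A_B(g)>0$, and choose $q_0\in\B_B$ with the same limits as
$g$ at $\pm\infty$. By the Hahn--Banach theorem in $C_0(\R)$, there is a signed
measure $\mu$ of total variation one that annihilates $\B_B\cap C_0(\R)$ and has
$\mu(g-q_0)\ge A_B(g)$. Testing against Schwartz functions shows that
$\hat\mu=0$ on $[-B,B]$, and in particular that $\mu(\R)=0$. The function
$v\mapsto\int q_0(s+v)\mu(ds)$ has derivative zero and tends to zero at
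infinity, so $\mu q_0=0$. Thus $\nu_0=2\mu^+$ and $\nu_1=2\mu^-$ are probability
measures with $\nu_0g-\nu_1g\ge2A_B(g)$. By (\ref{two}), the limit inferior of
the minimax risk is at least $A_B(g)$. This is also trivially true if
$A_B(g)=0$.

Finally, $A_\sigma(g)=A_1(g(\cdot/\sigma))$. Since $g$ is continuous and has
limits at infinity, $\sigma\mapsto g(\cdot/\sigma)$ is continuous in the
supremum norm. Let $b\uparrow\lambda$ and $B\downarrow\lambda$. \qed

\noindent{\bf Proof of Theorem \ref{thm:W}}

\emph{Upper bounds.} With $S_*$ from (F2), put
$\tilde F(z)=\int S_*(b\Omega(z-s))\,Q_{\hat H,K}(ds)$. By
Theorem~\ref{thm:acc}, replacing $Q_{\hat H,K}$ by $Q_K$ changes this by at most
$CK^{-\delta}$ on $E_\alpha$, uniformly in $z$. By (F2), the resulting function
is within $\pi/(2b\Omega)$ of $F_K$ in $L^1(\R)$. Rearrange $\tilde F$
increasingly on $[-5\Lambda,5\Lambda]$ and clip its values to $[0,1]$. This
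defines a distribution $\hat Q$, and by (F3),
\[
E\,W(\hat Q,Q_K)\le\frac{\pi}{2b\Omega}+C\Lambda K^{-\delta}+\frac{10\Lambda}{K}.
\]
The last two terms are $o(1/\Omega)$ as $K\to\infty$, uniformly in $n$. Take
$b=b_0$ for (a), and let $b\uparrow\lambda$ for (b).

\emph{Lower bounds.} Fix $B'>B$ and put $h=\pi/B'$. Let $J$ be the Fej\'er
density with
\begin{equation}\label{fejer}
\hat J(\omega)=\max\{0,\,1-|\omega|/(B'-B)\}.
\end{equation}
For $\ell=0,1$, define
$\nu_\ell=2h\sum_{j\equiv\ell\ (\mathrm{mod}\ 2)}J(jh)\delta_{jh}$. Poisson
summation gives
\[
\hat\nu_\ell(\omega)=\sum_{j\in\mathbb{Z}}(-1)^{\ell j}\hat J(\omega+jB'),
\]
which equals $\hat J(\omega)$ on $[-B,B]$. So these are probability measures as
in Lemma~\ref{lem:prior}. For a positive integer $M$, let
$g(s)=\operatorname{dist}(s,2h\mathbb{Z})\,1\{|s|\le2Mh\}$. Then $\nu_0g=0$, and
$\nu_1g\to h$ as $M\to\infty$. The function $g(\Omega(\cdot-a))$ is
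$\Omega$-Lipschitz, and for large $K$ it is supported in
$[-5\Lambda,5\Lambda]$. Its integrals against $\hat Q$ and $Q_K$ therefore
differ by at most $\Omega W(\hat Q,Q_K)$. By (\ref{two}), letting $M\to\infty$,
\[
\liminf\Omega\Risk\ge\frac h2=\frac{\pi}{2B'} .
\]
With $B=2$ and $B'=3$ this holds along every sequence with $K\to\infty$, which
proves (a). Under (\ref{short}) we may let $B$ and $B'$ decrease to $\lambda$,
and restrict the supremum to $\Theta_+$. Since
$\pi/(2\lambda\Omega)=\pi\Lambda/(4\lambda\log K)$, this proves (b). \qed

\noindent{\bf Proof of Theorem \ref{thm:power}}

\emph{Upper bounds.} Take $b<b'$, where $b'$ is allowed in
Theorem~\ref{thm:acc}. Let $g(s)=\Phi(\sqrt t\,s-z)$, and let $q$ be the
convolution of $g$ with $\Omega S'(\Omega\,\cdot)$. Then $q\in\B_{b'\Omega}$ and
$V(q)\le C$. If $b^2\kappa\ge1$, Fourier inversion gives
\[
\|g-q\|_\infty\le\frac1\pi\int_{b\Omega}^\infty e^{-\omega^2/(2t)}\,
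\frac{d\omega}{\omega}\le e^{-b^2\kappa}.
\]
So on $E_\alpha$, for all $t$, all $z$ and all $H$ in the relevant confidence
set,
\[
|Q_{H,K}\,g-P_K(t,z)|\le3e^{-b^2\kappa}+CK^{-\delta}.
\]
This bound is trivial when $b^2\kappa<1$. Taking $b'=b_0$ gives the upper bound
in (a). Together with Theorem~\ref{thm:cover} and $\Cs_n\subset\Cs_K$, it also
gives (d). In (b) we have $\kappa=o(\log K)$, so the upper bound follows on
letting $b\uparrow\lambda$.

\emph{Lower bounds in (a) and (b).} With $J$ as in (\ref{fejer}), now let
$q(s)=J(s)\sin(B's)$. Its Fourier transform is supported in
$B\le|\omega|\le B''$, where $B''=2B'-B$. Let $\nu_0$ and $\nu_1$ have densities
proportional to the positive and negative parts of $q$. Then
$\hat\nu_0=\hat\nu_1$ on $[-B,B]$ and $\nu_0q-\nu_1q>0$. By (\ref{two}), for any
allowed $B$, the minimax risk for $Q_K\,q(\Omega\,\cdot)$ is eventually at least
a constant $c_q>0$. This statement does not involve $t$.

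Put $\sigma=\Omega/\sqrt t$, so that $\sigma^2/2=\kappa$, and define
\[
p=\sum_{j\ge0}\frac{(-\kappa)^j}{j!}\,q^{(2j+1)} .
\]
By (F1), the series converges in $L^1$ and
$\|p\|_1\le V(q)e^{(B'')^2\kappa}$. Its Fourier transform is
$e^{\kappa\omega^2}\widehat{q'}(\omega)$. Hence
$q(s)=\int p(v)\Phi((s-v)/\sigma)\,dv$, and
\[
Q_K\,q(\Omega\,\cdot)=\int p(v)\,P_K(t,v/\sigma)\,dv .
\]
An estimator of $P_K(t,0)$, applied to shifted data, estimates each
$P_K(t,v/\sigma)$ with the same maximum risk. Integrating these estimators
against $p$ shows that $\|p\|_1\Risk_t\ge c_q$. Therefore
\[
\Risk_t\ge c_q\,V(q)^{-1}e^{-(B'')^2\kappa}.
\]
Take $B=2$ and $B'=3$ for (a), and let $B$ and $B'$ decrease to $\lambda$ for
(b).

\emph{Part (c).} Use the same $\nu_0,\nu_1$ in Lemma~\ref{lem:prior}(a), with
$a=\Lambda/\sqrt t$, $m_0=1/\sqrt t$ and $B>1/|\sin2\pi m_0|$. These measures
have no atoms, so (\ref{conv}) implies uniform convergence in probability of the
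corresponding distribution functions. Hence
$P_K(t,\Lambda)-\nu_\ell\,\Phi(\cdot/\sigma)\to0$ in probability under
$\Pi_\ell$. The difference $(\nu_0-\nu_1)\Phi(\cdot/\sigma)$ is a fixed positive
multiple of
\[
\int\Phi(s/\sigma)q(s)\,ds=\frac1{2\pi}\int_0^\infty
e^{-\kappa\omega^2}\hat J(\omega-B')\,\frac{d\omega}{\omega}.
\]
This is bounded away from zero, because $\kappa$ is bounded. The argument for
(\ref{two}) completes the proof. \qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Barto\v{s}, F. and Schimmack, U. (2022). Z-curve 2.0: Estimating
replication rates and discovery rates. \emph{Meta-Psychology}, 6.
\item Boas, R. P. (1954). \emph{Entire Functions}. Academic Press.
\item Brennan, J., Vinayak, R. K. and Jamieson, K. (2020). Estimating the number
and effect sizes of non-null hypotheses. arXiv:2002.07297.
\item Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite
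polynomials and optimal estimation of a nonsmooth functional. \emph{Ann.
Statist.}, 39.
\item Cai, T. T. and Sun, W. (2017). Optimal screening and discovery of sparse
signals with applications to multistage high throughput studies. \emph{J. R.
Stat. Soc. B}, 79.
\item Carroll, R. J. and Hall, P. (1988). Optimal rates of convergence for
deconvolving a density. \emph{J. Amer. Statist. Assoc.}, 83.
\item Chernozhukov, V., Fern\'andez-Val, I. and Galichon, A. (2009). Improving
point and interval estimators of monotone functions by rearrangement.
\emph{Biometrika}, 96.
\item Dedecker, J. and Michel, B. (2013). Minimax rates of convergence for
Wasserstein deconvolution with supersmooth errors in any dimension. \emph{J.
Multivariate Anal.}, 122.
\item Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence,
II. \emph{Ann. Statist.}, 19.
\item Efron, B. (2007). Size, power and false discovery rates. \emph{Ann.
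Statist.}, 35.
\item Efron, B. (2011). Tweedie's formula and selection bias. \emph{J. Amer.
Statist. Assoc.}, 106.
\item Faridani, S. (2024). Testing for underpowered literatures.
arXiv:2406.13122.
\item Greenshtein, E., Park, J. and Ritov, Y. (2008). Estimating the mean of
high valued observations in high dimensions. \emph{J. Stat. Theory Pract.}, 2.
\item Ignatiadis, N. and Wager, S. (2022). Confidence intervals for
nonparametric empirical Bayes analysis. \emph{J. Amer. Statist. Assoc.}, 117.
\item Jeng, X. J. (2013). Identification of signal, noise, and
indistinguishable subsets in high-dimensional data analysis. arXiv:1305.0220.
\item Jeng, X. J., Hu, Y., Sun, Q. and Li, Y. (2022). Weak signal inclusion
under dependence and applications in genome-wide association study.
arXiv:2212.13574.
\item Jeng, X. J., Zhang, T. and Tzeng, J.-Y. (2018). Efficient signal inclusion
with genomic applications. arXiv:1805.10570.
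\item Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the
$L_r$ norm of a regression function. \emph{Probab. Theory Related Fields}, 113.
\item McWhirter, J. G. and Pike, E. R. (1978). On the numerical inversion of the
Laplace transform and similar Fredholm integral equations of the first kind.
\emph{J. Phys. A}, 11.
\item Polyanskiy, Y., Suresh, A. T. and Wu, Y. (2017). Sample complexity of
population recovery. \emph{Conference on Learning Theory}.
\item Reid, S., Taylor, J. and Tibshirani, R. (2014). Post-selection point and
interval estimation of signal sizes in Gaussian samples. arXiv:1405.3340.
\item Vaaler, J. D. (1985). Some extremal functions in Fourier analysis.
\emph{Bull. Amer. Math. Soc.}, 12.
\item Vu, P. and Faridani, S. (2026). How replicable are statistically
significant findings? arXiv:2608.23257.
\end{list}

\end{document}
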